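# Finite-Sample Confidence Bands of Asymptotically Minimax Width for Pricing Kernels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The pricing kernel is commonly estimated by dividing an option-implied density by a historical density. The resulting confidence bands are asymptotic and require both densities to be smooth. We construct bands by testing the pricing equation on butterfly spreads. For independent data, with pricing errors that are symmetric or are centered with a known moment bound, the bands are valid at every sample size over any given class of kernels. Over a Hölder ball, under regularity conditions on strikes and errors, we bound their width for any historical density that is bounded away from zero and infinity. If this density is also continuous, the kernel is positive, and the strikes are dense or equally spaced, the width is asymptotically minimax, constant included. The matching lower bound is proved for Gaussian errors. The constant comes from one extremal problem that combines option noise, historical sampling error and strike spacing, whatever their relative sizes. (*JEL*: C12, C14, G13)

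KEYWORDS: pricing kernel, confidence band, butterfly spread, exact minimax constant, optimal recovery

---

Whether investors are averse to market risk in every state is a question about the shape of the pricing kernel (PK), the ratio of the state price density $q$ to the historical density $p$. Concave utility makes the PK decreasing. The estimates of Aït-Sahalia and Lo (2000), Jackwerth (2000) and Rosenberg and Engle (2002) nevertheless have increasing stretches. Golubev, Härdle, and Timofeev (2014) and Beare and Schmidt (2016) test monotonicity. A uniform confidence band allows many shapes to be checked at once.

The closest work to ours is Härdle, Okhrin, and Wang (2015). From $n$ option quotes and $m$ historical returns they form a ratio of kernel-type estimators, and their Theorem 2 gives a Gumbel limit for its maximal deviation. They need two derivatives of $q$, three of $p$, a density for the strikes, $n=O(m)$, and undersmoothing. The bootstrap theory of Chernozhukov, Chetverikov, and Kato (2014) and Cattaneo, Masini, and Underwood (2026) offers better critical values for kernel-type estimators. Applied to this ratio, it would still give approximate coverage and a bias governed by the smoothness of $p$ and $q$.

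The PK can also be estimated directly, see Grith, Härdle, and Schienle (2012) and Dalderop and Linton (2024). When both densities are sampled, Holzmann and Meister (2026) obtain pointwise limit laws and uniform rates under smoothness of the ratio alone. In our problem the numerator is observed only after two integrations, with noise, and possibly on a coarse grid. To our knowledge, neither finite-sample bands nor the smallest attainable width have been obtained for it.

We provide both. Theorem 1 gives a confidence set for the PK that is valid for all sample sizes, strikes and historical laws. It needs independence, and errors that are symmetric or centered with a known moment bound. Theorem 2 adds regularity of the strikes and errors and two-sided bounds on $p$. On a Hölder ball of order $\beta$ it gives a band of width

$$O\{(\log n/n)^{\beta/(2\beta+5)}+(\log m/m)^{\beta/(2\beta+1)}+\Delta^\beta\},$$

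where $\Delta$ measures the spacing of the strikes. Our main result, Theorem 3, treats continuous $p$, positive PKs, and dense or equally spaced strikes. It identifies the width to first order and shows that, with Gaussian errors, no valid band is narrower in the worst case. The same confidence set achieves this for every $\beta$, so no bandwidth is selected.

Several ideas are borrowed. Test inversion for a ratio goes back to Fieller (1954). Multiscale confidence regions and their intersection with a function class come from Dümbgen and Spokoiny (2001), Dümbgen (2003) and Davies, Kovac, and Meise (2009); see Schmidt-Hieber, Munk, and Dümbgen (2013) for inverse problems. The link between exact sup-norm constants and optimal recovery, and the scheme of our lower bound, are due to Korostelev (1993) and Donoho (1994). Gaïffas (2007) obtains location-dependent constants. These exact results concern a directly observed regression function, whereas here the operator depends on the unknown $p$ and a strike grid leaves the PK only partially identified.

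Section 1 sets out the model and the tests. Section 2 contains the bands and the theorems. Section 3 makes the width explicit in three regimes, and Section 4 concludes. Assumptions and proofs are collected in the Appendix.

## 1 THE PRICING KERNEL AND THE DATA

Let the asset price $S$ at maturity have historical law $\mathbb P$ and risk-neutral law $\mathbb Q$. The mean of $\mathbb Q$ is the known forward price $F$. Compounded to maturity, the call with strike $x$ costs $C(x)=\int(s-x)_+\,d\mathbb Q(s)$.

We work on a compact interval $I\subset(0,\infty)$ on which $d\mathbb Q=\mathcal K\,d\mathbb P$, and choose the currency unit so that $I$ has length one. Let $E$ be a compact interval in the interior of $I$. We observe

$$Y_i=C(X_i)+e_i,\quad i=1,\dots,n,\qquad\text{and}\qquad S_1,\dots,S_m\sim\mathbb P. \tag{1}$$

The strikes $X_i\in I$ may repeat. The curve $C$ belongs to the set $\mathcal C$ of 1-Lipschitz functions from $I$ to $[0,F]$.

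### 1.1 The PK and Butterfly Spreads

A portfolio $w\in\mathbb R^n$ of the quoted calls pays $\varphi_w(s)=\sum_iw_i(s-X_i)_+$. If $\sum w_i=\sum w_iX_i=0$, the payoff vanishes outside $I$ and

$$\sum_iw_iC(X_i)=\mathsf E\{\mathcal K(S)\varphi_w(S)\}. \tag{2}$$

This is the relation of Breeden and Litzenberger (1978) before passage to the limit. It has no smoothing bias.

At level $j\ge0$, divide $I$ into $2^j$ equal cells and number the cells that contain quotes from left to right. Let $\mathbf 1_t\in\mathbb R^n$ indicate the quotes in cell $t$, let $n_t$ be their number, and let $\bar X_t$ be their mean strike. The butterfly

$$w^{(t)}=\frac{\mathbf 1_{t+1}/n_{t+1}-\mathbf 1_t/n_t}{\bar X_{t+1}-\bar X_t}-\frac{\mathbf 1_t/n_t-\mathbf 1_{t-1}/n_{t-1}}{\bar X_t-\bar X_{t-1}} \tag{3}$$

satisfies (2).

Put $\pi(z)=(1+|z|)^{-2}/3$. Fix a probability distribution $\mu$ on the integer vectors $\gamma$ of finite length, with $\mu(\gamma)=\mu(-\gamma)>0$ for all $\gamma$. For $j\ge0$, $1\le t\le2^j$ and $z\in\mathbb Z$ we use the following portfolios, whenever they are defined:

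- *blocks* $w=\pm2^z\mathbf 1_t$, each with weight $2^{-j}\pi(j)\pi(z)/4$;
- *spreads* $w=2^z\sum_i\gamma_iw^{(t+i)}$, with weight $2^{-j}\pi(j)\pi(z)\mu(\gamma)/2$.

Index them by $\nu$ and call the weights $\pi_\nu$, so that $\sum_\nu\pi_\nu\le1$.

Let $\lambda\in(2,3]$, and let $M$ bound $\mathsf E|e_i|^\lambda$. For symmetric errors one may take $M=0$. For a candidate price curve $c$ and a candidate PK $k$, define

$$U_w(c)=\sum_{i=1}^n\Big[w_i\{Y_i-c(X_i)\}-\tfrac12w_i^2\{Y_i-c(X_i)\}^2-M|w_i|^\lambda\Big], \tag{4}$$

$$W_w(c,k)=U_w(c)+\sum_{i=1}^nw_ic(X_i)+\sum_{i=1}^m\log\{1-k(S_i)\varphi_w(S_i)/m\}. \tag{5}$$

We set $W_w(c,k)=-\infty$ if $\sup_I|k\varphi_w|>m/2$. The self-normalized form (4) follows de la Peña (1999). The last sum in (5) is a betting score in the sense of Waudby-Smith and Ramdas (2024).

**Lemma 1:** *Under (A1), $\mathsf E\exp U_w(C)\le1$ for every block and $\mathsf E\exp W_w(C,\mathcal K)\le1$ for every spread.*

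## 2 CONFIDENCE SETS AND CONFIDENCE BANDS

Fix $\alpha\in(0,1)$ and put $\tau_\nu=\log\{1/(\alpha\pi_\nu)\}$. A pair consisting of $c\in\mathcal C$ and a measurable $k\ge0$ is *accepted* if $U_w(c)\le\tau_\nu$ for all blocks and $W_w(c,k)\le\tau_\nu$ for all spreads. Let $\mathcal R_\alpha$ be the set of $k$ that occur in an accepted pair. For a class $\mathcal F$ of PKs, the band is

$$\underline{\mathcal K}(x)=\inf_{k\in\mathcal R_\alpha\cap\mathcal F}k(x),\qquad\overline{\mathcal K}(x)=\sup_{k\in\mathcal R_\alpha\cap\mathcal F}k(x). \tag{6}$$

If the intersection is empty, the band is empty and $\mathcal F$ is rejected.

**Theorem 1:** *Under (A1), for all $n$, $m$ and all strikes, $\mathrm P(\mathcal K\in\mathcal R_\alpha)\ge1-\alpha$. On this event, (6) covers $\mathcal K$ on all of $I$, simultaneously for every class $\mathcal F$ containing $\mathcal K$.*

*Proof.* By Lemma 1 and Markov's inequality, $(C,\mathcal K)$ fails test $\nu$ with probability at most $\alpha\pi_\nu$. Sum over $\nu$. ■

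We turn to the width. For $\beta>0$ let $r=\lceil\beta\rceil-1$ and

$$[k]_\beta=\sup_{s\ne s'}\frac{|k^{(r)}(s)-k^{(r)}(s')|}{|s-s'|^{\beta-r}},\qquad\mathcal H=\{k:I\to[0,B]\ :\ [k]_\beta\le L\}.$$

Let $\Delta$ be the resolution of the strikes, defined in (A3). For a grid it is the spacing. Set

$$\ell=\min\Big\{\frac{\log n}{2\beta+5},\frac{\log m}{2\beta+1},\log\frac1\Delta\Big\},$$

$$h_q=\Big(\frac{\ell}{nL^2}\Big)^{\frac1{2\beta+5}},\qquad h_p=\Big(\frac{\ell}{mL^2}\Big)^{\frac1{2\beta+1}},\qquad h=\max(h_q,h_p,\Delta). \tag{7}$$

None of these quantities enters $\mathcal R_\alpha$. Limits are taken as $\min(n,m)\to\infty$. They are uniform over models that satisfy the assumptions with the same constants, fixed functions and null sequences.

**Theorem 2:** *Under (A1)–(A4) there is a constant $A_1$, not depending on $L$, $B$ or $M$, such that with probability tending to one*

$$\sup_{x\in I}|k(x)-\mathcal K(x)|\le A_1B^2Lh^\beta\quad\text{for all }k\in\mathcal R_\alpha\cap\mathcal H.$$

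*If $\beta\le1$, the same bound holds on $E$ for all nonincreasing $k\in\mathcal R_\alpha$ with $k\le B$.*

Neither $p$ nor $q$ has to be continuous here. The second statement concerns the class of nonincreasing PKs bounded by $B$, whose band requires neither $\beta$ nor $L$. That class is rejected with probability tending to one if $\mathcal K$ rises by more than $2A_1B^2Lh^\beta$ between two points of $E$.

### 2.1 The Exact Width

Assumption (A6) distinguishes two designs.

- *Dense case:* $\Delta=o(h)$. We round $h$ up to a power of two. Let $\Psi=C_c^\infty(\mathbb R)$, $D\psi=\psi''$ and $\|g\|_*^2=\int g^2$.
- *Grid case:* the strikes lie on $x_*+\Delta\mathbb Z$ and $h=O(\Delta)$. We reset $h=\Delta$. Let $\Psi$ consist of the compactly supported continuous functions that are linear between consecutive integers. Let $D\psi(i)=\psi(i+1)-2\psi(i)+\psi(i-1)$ and $\|g\|_*^2=\sum_{i\in\mathbb Z}g(i)^2$.

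Either adjustment changes $h$ by a bounded factor. Along subsequences, a grid of any spacing $\Delta\to0$ falls into one of the two cases.

Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$. For $a,b\ge0$, let $\mathcal B(a,b)$ be the set of $\kappa:\mathbb R\to\mathbb R$ with

$$[\kappa]_\beta\le1\quad\text{and}\quad\Big(\int\kappa\psi\Big)^2\le a\|D\psi\|_*^2+b\|\psi\|^2\quad\text{for all }\psi\in\Psi. \tag{8}$$

Define $\omega(a,b,u)=\sup\{\kappa(u):\kappa\in\mathcal B(a,b)\}$. In the dense case we exclude $a=b=0$; the value then does not depend on $u$ and is written $\omega(a,b)$.

**Lemma 2:** *The function $\omega$ is finite, positive, continuous, and 1-periodic in $u$. For all $(a,b,u)$ and $\epsilon>0$ there are $g,g_0,v\in C_c^\infty(\mathbb R)$ with $\|g\|_*^2+\|v\|^2<1$, $\|g_0\|_*=0$ and $\int v=0$, such that*

$$\kappa=(\sqrt a\,g+g_0)''+\sqrt b\,v$$

*satisfies $[\kappa]_\beta<1$ and $\kappa(u)>(1-\epsilon)\omega(a,b,u)$. If $b=0$, one can take $v=0$.*

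Thus $\omega$ is the height of the largest bump in the PK that can be concealed jointly by option noise ($g$), the gaps between strikes ($g_0$) and historical sampling error ($v$).

Let $\sigma^2$ be the error variance function and $f$ the limiting density of the strikes. The optimal half-width is

$$\rho(x)=Lh^\beta\,\omega\Big(a(x),b(x),\frac{x-x_*}h\Big), \tag{9}$$

where

$$a(x)=\frac{2\sigma^2(x)}{f(x)p^2(x)}\Big(\frac{h_q}h\Big)^{2\beta+5},\qquad b(x)=\frac{2\mathcal K^2(x)}{p(x)}\Big(\frac{h_p}h\Big)^{2\beta+1}.$$

**Theorem 3:** *Let $0<\epsilon<1$.*

*(a) Under (A1)–(A6), the band (6) with $\mathcal F=\mathcal H$ satisfies*

$$\mathrm P\big\{\overline{\mathcal K}(x)-\underline{\mathcal K}(x)\le2(1+\epsilon)\rho(x)\text{ for all }x\in E\big\}\to1.$$

*(b) Assume (A1)–(A3) and (A6), with Gaussian errors and fixed $L$ and $B$. Fix a model with continuous positive density $p_0$ and positive $\mathcal K_0\in\mathcal H$. Suppose that on some open interval $J_0\subset E$, $p_0$ is infinitely differentiable and $\mathcal K_0$ is a polynomial of degree at most $r$ with values below $B$. Let $\mathcal N$ be the set of models with $\mathcal K\in\mathcal H$ that agree with this one outside $J_0$ and satisfy $\sup_I(|p-p_0|+|\mathcal K-\mathcal K_0|)\le h^{\beta/2}$. Then any bands $[k_-,k_+]$ with*

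$$\liminf\ \inf_{\mathcal N}\mathrm P(k_-\le\mathcal K\le k_+\text{ on }E)\ge1-\alpha$$

*also satisfy*

$$\liminf\ \sup_{\mathcal N}\mathrm P\big\{k_+(x)-k_-(x)>2(1-\epsilon)\rho(x)\text{ for some }x\in J_0\big\}\ge1-\alpha.$$

Part (a) applies uniformly on $\mathcal N$, so the two bounds match on the same shrinking neighborhood. Since $J_0$ may be arbitrarily short, the dependence of $\rho$ on the local values of $\sigma$, $f$, $p$ and $\mathcal K$ cannot be improved either. Part (b) allows competitors that know $\sigma$ and are valid only asymptotically. Finite-sample validity with unknown variances therefore has no first-order cost in worst-case width.

### 2.2 Extension to Overlapping Returns

Suppose that the $S_i$ are independent only within each residue class of $i$ modulo $d_0$, and remain independent of the errors. Replace the last sum in (5) by $d_0^{-1}\sum_i\log\{1-d_0k(S_i)\varphi_w(S_i)/m\}$, and the cutoff $m/2$ by $m/(2d_0)$. Hölder's inequality over the $d_0$ classes preserves Lemma 1, and hence Theorem 1. We do not claim Theorem 3 in this setting.

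## 3 AN ILLUSTRATION IN THREE REGIMES

### 3.1 How Wide Is the Band?

**Corollary 1:** *Assume (A1)–(A6).*

*(i) If $h_p+\Delta=o(h_q)$, then uniformly on $E$*

$$\rho(x)\sim\omega(1,0)\,L^{\frac5{2\beta+5}}\Big\{\frac{2\sigma^2(x)}{(2\beta+5)f(x)p^2(x)}\,\frac{\log n}n\Big\}^{\frac\beta{2\beta+5}}.$$

*(ii) If $h_q+\Delta=o(h_p)$, then uniformly on $E$*

$$\rho(x)\sim\omega(0,1)\,L^{\frac1{2\beta+1}}\Big\{\frac{2\mathcal K^2(x)}{(2\beta+1)p(x)}\,\frac{\log m}m\Big\}^{\frac\beta{2\beta+1}}.$$

*(iii) If $h_p+h_q=o(\Delta)$ and $\beta$ is an integer, then $\max_E\rho\sim\Phi_\beta L(\Delta/\pi)^\beta$, where $\Phi_\beta=\frac4\pi\sum_{i\ge0}(-1)^{i(\beta+1)}(2i+1)^{-\beta-1}$ is Favard's constant. For $\beta=2$ this equals $L\Delta^2/8$.*

The number $\omega(0,1)$ is the optimal recovery constant of Korostelev (1993) and Donoho (1994). In regime (i), the proof of Theorem 3(b) leaves $\mathbb P$ unchanged, so knowing $\mathbb P$ would not help. For $\beta=2$, fixed $L$ and dense strikes, this regime applies as soon as $m\gg n^{5/9}(\log n)^{4/9}$.

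### 3.2 How Does It Compare with the Plug-in Band?

Take a fixed model of the kind studied by Härdle, Okhrin, and Wang (2015). Let $q\in C^2(I)$ and $p\in C^3(I)$ be positive, and let $n=O(m)$. Let the strikes be i.i.d. with a continuous positive density. Given the strikes, let the data be independent and satisfy (A2) with $\lambda>9/4$. At their bandwidth $(n\log n)^{-1/9}$, the plug-in band has width of order $n^{-2/9}(\log n)^{7/9}$.

In (6), choose $\beta=2$ and $L=B=M=\log\log n$, which requires no knowledge of any constant. For all large $n$, we have $\mathcal K\in\mathcal H$ and (A1) holds, so the coverage is at least $1-\alpha$. Condition (A3) holds with $\Delta=n^{-1/3}$ with probability tending to one. By Theorem 3(a), the width is

$$O_p\{n^{-2/9}(\log n)^{2/9}(\log\log n)^{5/9}\}.$$

The ratio of our width to the plug-in width thus tends to zero even when both densities are smooth.

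## 4 CONCLUSIONS

Testing the pricing equation on butterfly spreads gives a confidence set for the PK that is valid in finite samples under (A1). Under (A1)–(A6), its projection onto a Hölder ball has the smallest possible worst-case width to first order.

The coverage is at least nominal, and we do not claim that it converges to $1-\alpha$. As usual in honest inference (Low 1997), the ball has to be specified. The exact constant remains open for discontinuous $p$ and for coarse irregular strikes. We have not studied computation or numerical performance, although any finite subfamily of the tests retains the guarantee of Theorem 1.

## 5 APPENDIX

**Assumptions:**

(A1) The strikes are nonrandom, and $e_1,\dots,e_n,S_1,\dots,S_m$ are independent. Each $e_i$ is either symmetric about zero, or centered with $\mathsf E|e_i|^\lambda\le M$.

(A2) $\mathsf Ee_i=0$, $\mathsf Ee_i^2=\sigma^2(X_i)$ and $\mathsf E|e_i|^\lambda\le A_0$, where $\sigma$ is a fixed continuous positive function on $I$ and $\lambda>2+1/(\beta+2)$.

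(A3) There are a fixed continuous positive density $f$ on $I$ and sequences $0<\Delta\to0$ and $\eta\to0$ such that, for all intervals $J\subset I$,

$$\Big|n^{-1}\#\{i:X_i\in J\}-\int_Jf\Big|\le A_0\Delta+\eta|J|.$$

(A4) On $I$, $\mathbb P$ has a density with $1/A_0\le p\le A_0$, and $\mathcal K\in\mathcal H$. The numbers $L\ge1/A_0$, $B\ge1$ and $M\ge0$ may vary, provided $L+B+M=O(\ell^{A_0})$.

(A5) $1/A_0\le\mathcal K\le A_0$, and $|p(s)-p(s')|\le\varpi(|s-s'|+h)$ for a fixed function $\varpi$ with $\varpi(0+)=0$.

(A6) Either $\Delta=o(h)$; or $h=O(\Delta)$, the strikes lie on $x_*+\Delta\mathbb Z$, and each grid point $x\in I$ carries $n\Delta f(x)\{1+o(1)\}$ quotes, uniformly in $x$.

Here $A_0$ is a fixed constant. Only (A1) is used for coverage. Third moments suffice in (A2) for every $\beta$. The condition on $p$ in (A5) holds for any fixed continuous density.

We argue along an arbitrary sequence of models, which gives the stated uniformity. Lower bounds on probabilities refer to inner probability where necessary. By (7) and (A4),

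$$\log(1/h)=\ell+O(\log\ell),\qquad\frac\ell{nL^2}\lesssim h^{2\beta+5},\qquad\frac\ell{mL^2}\lesssim h^{2\beta+1}. \tag{10}$$

Hence $1/h$, $mh$, and $nh^s$ for $s<2\beta+5$ all grow faster than every power of $\ell$.

### 5.1 Proof of Lemma 1

For all real $y$,

$$\exp(y-y^2/2)\le1+y+|y|^\lambda.$$

For $y\ge0$, use $\log(1+y)\ge y-y^2/2$. For $y\le-1$, the left side is at most one and the right side is at least one. For $-1<y<0$, apply $e^{-u}\le1-u+u^2/2$ with $u=|y|+y^2/2$ to get the bound $1+y+|y|^3/2+y^4/8$.

For a centered error it follows that $\mathsf E\exp(w_ie_i-w_i^2e_i^2/2)\le\exp(M|w_i|^\lambda)$. For a symmetric error this expectation is at most one, because $\cosh y\le e^{y^2/2}$. Independence gives $\mathsf E\exp U_w(C)\le1$ for every $w$.

For a spread with $\sup|\mathcal K\varphi_w|\le m/2$, let $y$ be the common value in (2). The remaining terms of (5) contribute the factor $e^y(1-y/m)^m\le1$. ■

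### 5.2 Proof of Theorem 2

**Lemma 3:** *Let $[\kappa]_\beta\le L$ on an interval of length at most $Ad$. Suppose that $|\kappa|\le y$ at $r+1$ points of the interval whose mutual distances are at least $d$. Then $|\kappa^{(i)}|\lesssim d^{-i}(y+Ld^\beta)$ on the interval for $0\le i\le r$, with a constant depending only on $A$ and $\beta$.*

*Proof.* The Taylor polynomial of degree $r$ at any point differs from $\kappa$ by $O(Ld^\beta)$. It is therefore $O(y+Ld^\beta)$ at the $r+1$ points, and Lagrange's formula bounds its coefficients. ■

*Shape of the butterflies.* The payoff of (3) vanishes outside the convex hull of its three cells, and it is nonnegative. To see the latter, subtract from the convex function $x\mapsto(s-x)_+$ the affine function that agrees with it at the ends of the middle cell. The portfolio annihilates affine functions, and the remainder is nonpositive on the middle cell and nonnegative elsewhere, as are the weights.

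For cells of length $d$, put

$$\epsilon_d=\Delta/d+\eta+\sup_{|s-s'|\le3d}|f(s)-f(s')|.$$

Suppose $\epsilon_d$ is small. By (A3), each cell holds $ndf\{1+O(\epsilon_d)\}$ quotes, and the distribution function of its strikes is within $O(\epsilon_d)$ of the uniform one. Integration by parts shows that $\bar X_t$ and the cell averages of $(s-X_i)_+$ are within $O(d\epsilon_d)$ of their values under the uniform law. Consequently:

- the weights of $w^{(t)}$ on its three cells are $(1,-2,1)\{1+O(\epsilon_d)\}/(nfd^2)$;
- its payoff is uniformly within $O(\epsilon_d)$ of the quadratic B-spline whose second derivative on these cells is $(1,-2,1)/d^2$.

This B-spline is at least $1/2$ on the middle cell. Fix a large constant $A_2$, and call the level with $A_2h\le d<2A_2h$ *coarse*. Eventually each coarse cell holds $\asymp nh$ quotes, and each coarse butterfly pays at least $1/4$ on its middle cell.

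From now on, "accepted" refers to the level $\min(\alpha,1/\ell)$ in place of $\alpha$. This only enlarges the set of accepted pairs. Let $\mathbb P_m$ be the empirical law of the $S_i$.

**Lemma 4:** *Under (A1)–(A4) there are events $\Omega$ with $\mathrm P(\Omega)\to1$ on which $(C,\mathcal K)$ is accepted and the following holds. For every fixed $A\geq1$, uniformly over cells $J$ with length in $[h/A,Ah]$, over accepted pairs $(c,k)$, and over outcomes in $\Omega$,*

$$\mathbb P_m(J)=\mathbb P(J)\{1+o(1)\},\qquad\sum_{X_i\in J}\big[\{Y_i-c(X_i)\}^2-\sigma^2(X_i)\big]=o(nh). \tag{11}$$

*Proof.* The true pair is accepted with probability at least $1-1/\ell$. For fixed $A$ there are $O(1/h)$ cells, each with $O(nh)$ quotes. Since $mh/\ell\to\infty$, Bernstein's inequality gives the first relation in probability.

Independent centered variables satisfy $\mathsf E|\sum\xi_i|^s\le2\sum\mathsf E|\xi_i|^s$ for $1\le s\le2$ (von Bahr and Esseen 1965). With $s=\lambda/2$ and fixed $\epsilon>0$, this gives

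$$\mathrm P\Big[\max_J\Big|\sum_{X_i\in J}\{e_i^2-\sigma^2(X_i)\}\Big|>\epsilon nh\Big]\lesssim h^{-1}(nh)^{1-\lambda/2}=\big(nh^{\lambda/(\lambda-2)}\big)^{1-\lambda/2}.$$

The bound tends to zero because $\lambda/(\lambda-2)<2\beta+5$. Letting $A\to\infty$ and $\epsilon\to0$ slowly defines events $\Omega$ on which (11) holds for $c=C$.

Now let $(c,k)$ be accepted, and take a coarse block $w=2^z\mathbf 1_t$ with $2^z\asymp h$. Its threshold is $O(\ell)$. Add the inequalities for $U_{-w}(c)$ and $U_w(C)$, and then do the same with the signs reversed. Since $\{Y_i-c(X_i)\}^2\le2e_i^2+2F^2$, the average of $(c-C)(X_i)$ over the cell is

$$O\{h+Mh^{\lambda-1}+\ell/(nh^2)\}=o(1).$$

Both curves are 1-Lipschitz, so $\sup_I|c-C|=o(1)$. The Cauchy–Schwarz inequality extends (11) to $c$. ■

*Comparison of accepted pairs.* Let $(c,k)$ and $(c',k')$ be accepted, with $k,k'\le B$. Let $w$ be a spread with $\vartheta=B\sup|\varphi_w|/m\le1/2$. The inequality $\log(1+y)\ge y-y^2/\{2(1-\vartheta)\}$, valid for $|y|\le\vartheta$, gives

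$$W_w(c,k)\ge\sum w_iY_i-\mathbb P_m(k\varphi_w)-\tfrac12V(c,k),$$

where

$$V(c,k)=\sum w_i^2\{Y_i-c(X_i)\}^2+2M\sum|w_i|^\lambda+\frac{\mathbb P_m(k^2\varphi_w^2)}{m(1-\vartheta)}.$$

Apply this to one pair with $w$ and to the other with $-w$, and add. The terms $\sum w_iY_i$ cancel, leaving

$$|\mathbb P_m\{(k-k')\varphi_w\}|\le\tfrac12\{V(c,k)+V(c',k')\}+2\tau_\nu. \tag{12}$$

We only use spreads with fixed $\gamma$ and $2^z\asymp\ell/(Lh^{\beta+1})$, whose cells have length $\asymp h$, hold $\asymp nh$ quotes, and have mean strikes $\asymp h$ apart. For these, (10) gives

$$\max|w_i|\lesssim\frac\ell{nLh^{\beta+3}}\lesssim Lh^{\beta+2},\qquad nh\max w_i^2\lesssim\ell,\qquad j+|z|=O(\ell).$$

It follows that

$$\tau_\nu=\ell+O(\log\ell),\qquad\vartheta\lesssim BLh^\beta\to0,\qquad M\sum|w_i|^\lambda=o(\ell). \tag{13}$$

*Conclusion.* Work on $\Omega$, and take $w=2^zw^{(t)}$ at the coarse level. By (10), (11) and (13), $V\lesssim B^2\ell$ and $\mathbb P_m\varphi_w\gtrsim2^zh\asymp\ell/(Lh^\beta)$. Applying (12) with $(c',k')=(C,\mathcal K)$ gives

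$$\frac{|\mathbb P_m\{(k-\mathcal K)\varphi_w\}|}{\mathbb P_m\varphi_w}\lesssim B^2Lh^\beta. \tag{14}$$

Since $\varphi_w\ge0$, this bounds a weighted average of $k-\mathcal K$. If $k\in\mathcal H$, continuity shows that any three consecutive coarse cells contain a point where $|k-\mathcal K|\lesssim B^2Lh^\beta$. Within $O(h)$ of any $x\in I$ we can choose $r+1$ such points at mutual distances at least $h$. Lemma 3 proves the first claim.

If $\beta\le1$, then $\mathcal K$ varies by $O(Lh^\beta)$ within distance $O(h)$ of $x\in E$. A nonincreasing $k$ has $k(x)$ between its weighted averages over the nearest butterflies supported to the left and to the right of $x$. So (14) also proves the second claim. ■

### 5.3 Proof of Lemma 2

Periodicity is clear. In both cases, every $G\in C^2(\mathbb R)$ satisfies

$$\int G''\psi=\langle G,D\psi\rangle_*,\qquad\psi\in\Psi. \tag{15}$$

By Cauchy–Schwarz, small multiples of any function of the form stated in the lemma lie in $\mathcal B(a,b)$. Some such function is positive at $u$, so $\omega>0$.

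Let $(a,b)$ range over a bounded set. Apply (8) to the integer translates of a fixed $\psi\ge0$ with integral one. Every interval of a certain fixed length then contains a point where $|\kappa|\lesssim1$. By Lemma 3, $\kappa,\dots,\kappa^{(r)}$ are uniformly bounded on $\mathbb R$. Thus $\omega$ is finite and equicontinuous in $u$.

Suppose $(a_n,b_n)\to(a,b)$. By the Arzelà–Ascoli theorem, any $\kappa_n\in\mathcal B(a_n,b_n)$ have a locally uniform subsequential limit in $\mathcal B(a,b)$. Hence $\omega$ is upper semicontinuous and the supremum is attained. For $0<t<1$, eventually $t\mathcal B(a,b)\subset\mathcal B(a_n,b_n)$, which gives lower semicontinuity.

Let $\kappa$ attain $\omega(a,b,u)$. By (8), the functional $(\sqrt aD\psi,\sqrt b\psi)\mapsto\int\kappa\psi$ is well defined and has norm at most one. The Hahn–Banach and Riesz theorems give $g$ and $v$ with

$$\int\kappa\psi=\sqrt a\,\langle g,D\psi\rangle_*+\sqrt b\int v\psi\quad(\psi\in\Psi),\qquad\|g\|_*^2+\|v\|^2\le1. \tag{16}$$

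Each modification below changes $\kappa(u)$ by an arbitrarily small amount, and increases $[\kappa]_\beta$ and $\|g\|_*^2+\|v\|^2$ by at most an arbitrarily small amount.

*Dense case.* Here (16) says that $\kappa=\sqrt ag''+\sqrt bv$ as distributions. Convolve all three functions with a narrow probability density in $C_c^\infty$. The norms and the seminorm do not increase, and $g$ and $v$ now lie in the Sobolev space $H^{r+4}$. Approximate them in that space by members of $C_c^\infty$. This approximates $\kappa$ and its first $r+1$ derivatives uniformly. Put $g_0=0$.

*Grid case.* Let $\Lambda_i\in\Psi$ be the hat function at $i$. Choose $\phi\in C_c^\infty(0,1)$ with $\int\phi\Lambda_0=1$ and $\int\phi\Lambda_1=0$. Take $v_1\in C_c^\infty$ close to $v$ in $L^2$, and replace $v$ by

$$v_1+\sum_i\Big\{\int(v-v_1)\Lambda_i\Big\}\phi(\cdot-i).$$

The sum has norm at most $\|\phi\|\,\|v-v_1\|$. The identity in (16) is preserved, and $v$ and all its derivatives are now bounded.

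Let $G''=\kappa-\sqrt bv$. By (15) and (16), the second differences of $G-\sqrt ag$ vanish on $\mathbb Z$. After subtracting an affine function, $G=\sqrt ag$ on $\mathbb Z$. Since $G$ is bounded on $\mathbb Z$ and $G''$ is bounded, $G$ and $G'$ are bounded.

Multiply $G$, $g$ and $v$ by $\chi_R=\chi(\cdot/R)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\chi=1$ near zero. Then $\kappa$ becomes

$$\chi_R\kappa+2\chi_R'G'+\chi_R''G.$$

For large $R$ its value at $u$ is unchanged. By Leibniz's rule its seminorm is at most $1+O(R^{r-\beta})$.

Next convolve $G$ and $v$ with a narrow smooth density. This alters finitely many values $G(i)$, each by a small amount. Restore them by adding small multiples of fixed smooth bumps to $G$. Extend the finitely supported sequence $g$ to a function in $C_c^\infty$, and put $g_0=G-\sqrt ag$.

*Both cases.* Subtract from $v$ the function $(\int v)\chi_R/\int\chi_R$. As $R\to\infty$, it tends to zero in $L^2$ and uniformly with all derivatives. Finally, multiply everything by a constant slightly below one. If $b=0$, then $v$ does not enter $\kappa$ and may be set to zero. ■

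### 5.4 Proof of Theorem 3(a)

We show that the inequality eventually holds throughout $\Omega$. Otherwise, along a subsequence, there are outcomes in $\Omega$, points $x_n\in E$, and accepted pairs with kernels $k_n,k_n'\in\mathcal H$ such that

$$k_n(x_n)-k_n'(x_n)>2(1+\epsilon)\rho(x_n). \tag{17}$$

By the proof of Theorem 2, both kernels are uniformly within $o(1)$ of $\mathcal K$, and so are eventually bounded by $A_0+1$. Repeating (14) with this bound in place of $B$ gives $\sup_I|k_n-k_n'|\lesssim Lh^\beta$.

In the dense case, let $y_n$ be the left end of the cell of length $h$ containing $x_n$. In the grid case, let $y_n$ be the nearest grid point. Put

$$\kappa_n(u)=\frac{(k_n-k_n')(y_n+hu)}{2Lh^\beta},\qquad\Gamma_n=\frac{2\ell}{p(x_n)Lh^{\beta+1}},\qquad z_n=\lfloor\log_2\Gamma_n\rfloor.$$

The $\kappa_n$ are uniformly bounded and have seminorm at most one on intervals that exhaust $\mathbb R$. By Lemma 3 and compactness, we may assume that $\kappa_n\to\kappa$ locally uniformly, with $[\kappa]_\beta\le1$, and that

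$$\frac{x_n-y_n}h\to u_0,\qquad(a(x_n),b(x_n))\to(a,b),\qquad\frac{2^{z_n}}{\Gamma_n}\to\varrho\in[\tfrac12,1].$$

In the dense case $a+b>0$, because $h\asymp\max(h_p,h_q)$. By (17) and Lemma 2,

$$\kappa(u_0)\ge(1+\epsilon)\,\omega(a,b,u_0)>\omega(a,b,u_0).$$

We reach a contradiction by proving that $\kappa\in\mathcal B(a,b)$.

Fix $z\in\mathbb Z$ and an integer vector $\gamma$. In the dense case, fix also an integer $\iota\ge0$, use cells of length $d=2^{-\iota}h$, and let $\Lambda_1,\Lambda_2,\dots$ be any consecutive quadratic B-splines with knots in $2^{-\iota}\mathbb Z$. In the grid case, use cells of length $d\in(h/2,h]$, and let the $\Lambda_i$ be any consecutive hat functions. Put $\psi=\varrho2^z\sum\gamma_i\Lambda_i$. Let $w$ be the spread with coefficients $2^{z_n+z}\gamma$ at the corresponding position relative to $y_n$.

In the dense case $\epsilon_d\to0$. In the grid case each occupied cell contains a single strike, so the butterfly payoffs are exact hats. In both cases, uniformly,

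$$\varphi_w(y_n+hu)=\Gamma_n\{\psi(u)+o(1)\},\qquad w_i=\frac{\Gamma_n}{nf(x_n)h^2}\Big\{D\psi\Big(\frac{X_i-y_n}h\Big)+o(1)\Big\}.$$

The weights are constant on cells and vanish outside a bounded number of them. For a quadratic spline, $D\psi$ means its constant second derivative on the cell concerned.

By (11) and (A5), the image of $\mathbb P_m/\{hp(x_n)\}$ under $s\mapsto(s-y_n)/h$ converges vaguely to Lebesgue measure. Lemma 3 gives $|\mathcal K(s)-\mathcal K(s')|\lesssim(L+B)|s-s'|^{\min(\beta,1)}$. Hence $k_n$ and $k_n'$ equal $\mathcal K(x_n)+o(1)$ on the support of $\varphi_w$. Together with (11) and (13), these facts yield

$$\mathbb P_m\{(k_n-k_n')\varphi_w\}=4\ell\Big\{\int\kappa\psi+o(1)\Big\}$$

and, for both pairs,

$$\begin{aligned}V&=\frac{\Gamma_n^2\sigma^2(x_n)}{nf(x_n)h^3}\|D\psi\|_*^2+\frac{\Gamma_n^2\mathcal K^2(x_n)p(x_n)h}m\|\psi\|^2+o(\ell)\\&=2\ell\{a\|D\psi\|_*^2+b\|\psi\|^2+o(1)\}.\end{aligned}$$

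Dividing (12) by $2\ell$ and passing to the limit gives

$$2\int\kappa\psi\le1+a\|D\psi\|_*^2+b\|\psi\|^2. \tag{18}$$

The numbers $\varrho2^z\gamma_i$ approximate arbitrary real coefficients, so (18) holds for all finite linear combinations of the $\Lambda_i$. In the grid case these make up $\Psi$. In the dense case, approximate $\psi\in C_c^\infty$ by the spline whose coefficients are the values of $\psi$ at the centers of the B-splines. As $\iota\to\infty$, these splines and their second derivatives converge uniformly to $\psi$ and $\psi''$, and their supports stay bounded.

Thus (18) holds on all of $\Psi$. Replacing $\psi$ by $t\psi$ and optimizing over $t$ gives (8). ■

### 5.5 Proof of Theorem 3(b)

Fix $x_0\in J_0$ and $u_0\in[0,1]$. Write $p_*=p_0(x_0)$ and $\mathcal K_*=\mathcal K_0(x_0)$. Let $a_n=a(x_0)$ and $b_n=b(x_0)$ in the base model. It suffices to treat subsequences on which $(a_n,b_n)\to(a,b)$. Take $g,g_0,v,\kappa$ from Lemma 2 for $(a,b,u_0)$ and $\epsilon/2$, with supports in $[-R,R]$. Put $\varsigma=\|g\|_*^2+\|v\|^2<1$.

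*The alternatives.* Choose an integer $R'>2R$ with $(R'-2R)^{\beta-r}\ge2\sup|\kappa^{(r)}|+1$. Place $N\asymp1/(h\ell)$ points $y_t$ at spacing $R'h$ within distance $1/\ell$ of $x_0$. In the grid case, place them on the grid. By (10), $\log N\sim\ell$.

Let $q_0=\mathcal K_0p_0$ and $G_n=\sqrt{a_n}g+g_0$. For $\theta\in\{-1,1\}^N$, define

$$q_\theta(s)=q_0(s)+Lh^\beta p_*\sum_t\theta_tG_n''\Big(\frac{s-y_t}h\Big),$$

$$p_\theta(s)=p_0(s)-Lh^\beta\frac{p_*}{\mathcal K_*}\sqrt{b_n}\sum_t\theta_tv\Big(\frac{s-y_t}h\Big).$$

Both are eventually positive. The two total masses and the forward price are unchanged. The call price changes by

$$Lh^{\beta+2}p_*\sum_t\theta_tG_n\{(x-y_t)/h\}.$$

The new kernel satisfies

$$\mathcal K_\theta-\mathcal K_0=\frac{(q_\theta-q_0)-\mathcal K_0(p_\theta-p_0)}{p_\theta}=Lh^\beta\sum_t\theta_t\,\kappa_{t,\theta_t}\Big(\frac{\cdot-y_t}h\Big).$$

Here the $\kappa_{t,\pm}$ are supported in $[-R,R]$. Since $p_0$ and $\mathcal K_0$ are smooth on $J_0$, they converge to $\kappa$ in $C^{r+1}$, uniformly in $t$. Eventually each has seminorm below one. By the choice of $R'$, we then have $[\mathcal K_\theta-\mathcal K_0]_\beta\le L$.

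Because $\mathcal K_0^{(r)}$ is constant on $J_0$, the Hölder inequality for $\mathcal K_\theta$ holds for any two points of $J_0$. It also holds for any two points outside the bumps. It remains to consider $s$ in a bump and $s'\notin J_0$. If $s''$ is the end of $J_0$ between them, then eventually

$$|\mathcal K_\theta^{(r)}(s)-\mathcal K_\theta^{(r)}(s')|\le L|s''-s'|^{\beta-r}+O(h^{\beta-r})\le L|s-s'|^{\beta-r},$$

since $|s-s''|$ is bounded away from zero. All perturbations are $O(h^\beta)$ uniformly, so the $2^N$ models eventually lie in $\mathcal N$.

*The signs cannot all be recovered.* Let $J_t=[y_t-Rh,y_t+Rh]$. The likelihood ratio of model $\theta$ to the base model is $\prod_tZ_t^{\theta_t}$, where $Z_t^\pm$ involves only the quotes and historical observations in $J_t$.

Let $\mathcal G$ record, for each $S_i$, which $J_t$ contains it, if any. Under the base model and given $\mathcal G$, the pairs $(Z_t^+,Z_t^-)$ are independent. Each $Z_t^\pm$ has conditional mean one, because $\int v=0$. Hence any estimator $\hat\theta$ satisfies

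$$\begin{aligned}2^{-N}\sum_\theta\mathrm P_\theta(\hat\theta=\theta)&\le\mathsf E_0\prod_t\tfrac12\max(Z_t^+,Z_t^-)\\&=\mathsf E_0\prod_t\Big[1-\tfrac12\mathsf E_0\{\min(Z_t^+,Z_t^-)\mid\mathcal G\}\Big].\end{aligned} \tag{19}$$

By Bernstein's inequality, with probability tending to one every $J_t$ contains $m\mathbb P_0(J_t)\{1+o(1)\}$ of the $S_i$. Work on this event. The quotes contribute

$$-\frac{L^2h^{2\beta+4}p_*^2a_n}{2\sigma^2(x_0)}\,nhf(x_0)\{\|g\|_*^2+o(1)\}=-\ell\{\|g\|_*^2+o(1)\}$$

to the conditional mean of $\log Z_t^\pm$. This uses (A3), (A6), and the fact that $g_0$ vanishes at the rescaled strikes. By a second-order expansion of the logarithm, the historical observations contribute

$$-\frac{mL^2h^{2\beta+1}p_*b_n}{2\mathcal K_*^2}\{\|v\|^2+o(1)\}=-\ell\{\|v\|^2+o(1)\}.$$

The corresponding conditional variances are $O(\ell)$. Therefore $\min(\log Z_t^+,\log Z_t^-)$ has conditional mean at least $-\ell\{\varsigma+o(1)\}-O(\sqrt\ell)$, uniformly in $t$. Jensen's inequality bounds the last product in (19) by

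$$\exp\big[-\tfrac12Ne^{-\ell\{\varsigma+o(1)\}}\big]\to0.$$

Off the event, the product is at most one. So (19) tends to zero.

*Conclusion.* At $x_t=y_t+hu_0$, the two possible values of $\mathcal K_\theta$ differ by $2Lh^\beta\{\kappa(u_0)+o(1)\}$. By continuity of $\omega$, this eventually exceeds $2(1-\epsilon)\rho(x_t)$ in every model $\theta$.

Set $\hat\theta_t=1$ if the band contains the larger value at $x_t$, and $\hat\theta_t=-1$ otherwise. If the band covers $\mathcal K_\theta$ and has width at most $2(1-\epsilon)\rho$ on $J_0$, then $\hat\theta=\theta$. By (19), the average probability of this event tends to zero. The average coverage is at least $1-\alpha-o(1)$, and the claim follows. ■

### 5.6 Proof of Corollary 1

In the dense case, the substitution $\kappa\mapsto t^\beta\kappa(\cdot/t)$ gives

$$\omega(t^{2\beta+5}a,t^{2\beta+1}b)=t^\beta\omega(a,b).$$

In (i), $b\to0$, and (10) gives $\ell\sim\log n/(2\beta+5)$. In (ii), $a\to0$ and $\ell\sim\log m/(2\beta+1)$. Both claims follow from continuity of $\omega$.

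For (iii), we must show that $\max_u\omega(0,0,u)=\Phi_\beta\pi^{-\beta}$. Let $\mathcal E$ be the 2-periodic Euler spline that vanishes on $\mathbb Z$ and whose derivative of order $\beta+2$ alternates between $\pm1$ on consecutive unit intervals. Then $\max\mathcal E''=\Phi_\beta\pi^{-\beta}$, and $\mathcal E''\in\mathcal B(0,0)$ by (15). This gives the lower bound.

For the upper bound, Lemma 2 reduces the problem to $\kappa=g_0''$, where $g_0\in C_c^\infty$ vanishes on $\mathbb Z$ and $|g_0^{(\beta+2)}|<1$. We use a classical zero count, as in Tikhomirov (1969). Extend $g_0$ periodically with a large even period $2N$, and suppose that $|g_0(u)|>\sup|\mathcal E|$ for some $u$. Put $t=\mathcal E(u)/g_0(u)$, so that $|t|<1$.

The function $\mathcal E-tg_0$ has at least $2N+1$ zeros per period. By Rolle's theorem, so does its derivative of order $\beta+1$. That derivative is strictly monotone on each of $2N$ unit intervals, a contradiction. Hence $\sup|g_0|\le\sup|\mathcal E|$.

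Kolmogorov's (1939) theorem states that $\sup|G|\le\sup|\mathcal E|$ and $|G^{(\beta+2)}|\le1$ on $\mathbb R$ imply $\sup|G^{(i)}|\le\sup|\mathcal E^{(i)}|$ for $0<i<\beta+2$. Taking $G=g_0$ and $i=2$ completes the proof. ■

## REFERENCES

Aït-Sahalia, Y., and A. W. Lo. 2000. Nonparametric Risk Management and Implied Risk Aversion. *Journal of Econometrics* 94: 9–51.

Beare, B. K., and L. D. W. Schmidt. 2016. An Empirical Test of Pricing Kernel Monotonicity. *Journal of Applied Econometrics* 31: 338–356.

Breeden, D., and R. Litzenberger. 1978. Prices of State-Contingent Claims Implicit in Option Prices. *Journal of Business* 51: 621–651.

Cattaneo, M. D., R. P. Masini, and W. G. Underwood. 2026. Higher-Order Yurinskii Coupling. arXiv:2611.41795.

Chernozhukov, V., D. Chetverikov, and K. Kato. 2014. Anti-Concentration and Honest, Adaptive Confidence Bands. *Annals of Statistics* 42: 1787–1818.

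Dalderop, J., and O. B. Linton. 2024. Estimating a Density Ratio Model for Stock Market Risk and Option Demand. Cambridge Working Papers in Economics 2411.

Davies, P. L., A. Kovac, and M. Meise. 2009. Nonparametric Regression, Confidence Regions and Regularization. *Annals of Statistics* 37: 2597–2625.

de la Peña, V. H. 1999. A General Class of Exponential Inequalities for Martingales and Ratios. *Annals of Probability* 27: 537–564.

Donoho, D. L. 1994. Asymptotic Minimax Risk for Sup-Norm Loss: Solution via Optimal Recovery. *Probability Theory and Related Fields* 99: 145–170.

Dümbgen, L. 2003. Optimal Confidence Bands for Shape-Restricted Curves. *Bernoulli* 9: 423–449.

Dümbgen, L., and V. G. Spokoiny. 2001. Multiscale Testing of Qualitative Hypotheses. *Annals of Statistics* 29: 124–152.

Fieller, E. C. 1954. Some Problems in Interval Estimation. *Journal of the Royal Statistical Society B* 16: 175–185.

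Gaïffas, S. 2007. Sharp Estimation in Sup Norm with Random Design. *Statistics & Probability Letters* 77: 782–794.

Golubev, Y., W. Härdle, and R. Timofeev. 2014. Testing Monotonicity of Pricing Kernels. *Advances in Statistical Analysis* 98: 305–326.

Grith, M., W. K. Härdle, and M. Schienle. 2012. Nonparametric Estimation of Risk-Neutral Densities. In *Handbook of Computational Finance*. Berlin: Springer.

Härdle, W. K., Y. Okhrin, and W. Wang. 2015. Uniform Confidence Bands for Pricing Kernels. *Journal of Financial Econometrics* 13: 376–413.

Holzmann, H., and A. Meister. 2026. Local Polynomial Density Ratio Estimation. arXiv:2609.38412.

Jackwerth, J. 2000. Recovering Risk Aversion from Option Prices and Realized Returns. *Review of Financial Studies* 13: 433–451.

Kolmogorov, A. N. 1939. On Inequalities between the Upper Bounds of the Successive Derivatives of an Arbitrary Function on an Infinite Interval. English translation: *American Mathematical Society Translations* 4 (1949).

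Korostelev, A. P. 1993. An Asymptotically Minimax Regression Estimator in the Uniform Norm up to an Exact Constant. *Theory of Probability and Its Applications* 38: 737–743.

Low, M. G. 1997. On Nonparametric Confidence Intervals. *Annals of Statistics* 25: 2547–2554.

Rosenberg, J., and R. F. Engle. 2002. Empirical Pricing Kernels. *Journal of Financial Economics* 64: 341–372.

Schmidt-Hieber, J., A. Munk, and L. Dümbgen. 2013. Multiscale Methods for Shape Constraints in Deconvolution: Confidence Statements for Qualitative Features. *Annals of Statistics* 41: 1299–1328.

Tikhomirov, V. M. 1969. Best Methods of Approximation and Interpolation of Differentiable Functions in the Space C[−1,1]. *Mathematics of the USSR-Sbornik* 9: 275–289.

von Bahr, B., and C.-G. Esseen. 1965. Inequalities for the rth Absolute Moment of a Sum of Random Variables, 1 ≤ r ≤ 2. *Annals of Mathematical Statistics* 36: 299–303.

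Waudby-Smith, I., and A. Ramdas. 2024. Estimating Means of Bounded Random Variables by Betting. *Journal of the Royal Statistical Society B* 86: 1–27.
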